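# A square-root oracle inequality for ranking by super learning in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Super learning for ranking seeks the convex combination of $K$ base scores with the largest area under the ROC curve. Its known oracle inequalities concern an exact maximizer, which no known method computes in time polynomial in $K$. We study which oracle inequalities survive in polynomial time. Let $r^*$ be the ranking regret of the best convex combination. From $n$ independent and identically distributed observations, a deterministic polynomial-time meta-algorithm returns a convex combination whose expected regret is at most a universal constant times
$$\sqrt{K r^*\log(e/r^*)}+(K^6\log^2 n/n)^{1/4}.$$
The distribution is arbitrary. The base scores have finitely many bits, whose number affects only the running time. The same bound holds for comparisons made within a context.

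Conversely, if learning with errors is subexponentially hard, then no polynomial-time method can replace the square root with a higher power of $r^*$ while keeping a polynomially decaying remainder. This remains true with any leading factor polynomial in $K$, with nonlinear combinations, and under the usual margin condition.

**Keywords:** area under the curve, computational hardness, ensemble learning, oracle inequality.

## 1 Introduction

### 1.1 Background

Ouni, Denis, Chauvel and Chambaz [22] rank generational classes (GCs) of vehicles by the protection that they offer in a given context of accident. They train $K=49$ scoring algorithms and combine them by super learning [24, 21], with the area under the curve (AUC) as the criterion. An oracle inequality supports the method. The regret of the selected combination is at most $1+2\delta$ times that of the best candidate, plus a remainder that vanishes with the sample size. Related inequalities appear in [5, 23].

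The inequality applies to the exact minimizer of the cross-validated ranking risk over a net of about $n^K$ combinations. That minimizer is out of reach. The implementation in [22] therefore smooths the loss and runs a numerical optimizer on a nonconvex criterion, and the inequality does not cover its output.

This raises the question addressed here. If some convex combination of the library ranks almost as well as the true probability of injury, how good a combination can be found in polynomial time?

### 1.2 Guarantees for efficient ranking

Three lines of work bear on the question.

The first replaces the ranking loss with a convex surrogate. The ranking regret is then bounded by a multiple of the square root of the surrogate regret [20, 1]. However, a combination may rank perfectly while every combination has a large surrogate regret. These bounds thus give no comparison with the best ranking in the class.

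The second concerns single-index models. When the probability of injury is a monotone function of a combination of the scores, AUC maximization is the maximum rank correlation method of Han [14]. Efficient algorithms for Lipschitz links are given in [18, 17]. For misspecified models, Gollakota, Gopalan, Klivans and Stavropoulos [12] obtain a squared error of the order of the square root of the optimal one; see also [16]. They require a Lipschitz link, bounded weights and bounded second moments. A constant factor is attainable for general monotone links when the covariates are Gaussian [25]. A small ranking regret implies no Lipschitz bound, and base scores need not be Gaussian.

The third concerns noisy halfspaces under arbitrary distributions. Random label noise can be handled in polynomial time [3, 6], and so can adversarial noise at a rate of about one over the dimension [19]. Under a cryptographic assumption, the Bayes error cannot be approached in polynomial time even when the Bayes classifier is exactly a halfspace [9]. Linear classification therefore has no efficient oracle inequality in terms of the oracle's regret. We show that linear ranking has one.

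### 1.3 Results

Let $r^*$ be the regret of the best convex combination. Theorem 7 gives a polynomial-time meta-algorithm whose output is a convex combination with expected regret of order
$$\sqrt{K r^*\log(e/r^*)}+(K^6\log^2n/n)^{1/4}.$$
It assumes independent, identically distributed observations and scores with finitely many bits, and nothing else. To our knowledge, no earlier polynomial-time method has, for all distributions, a regret bounded by a polynomial in $K$ times a positive power of $r^*$, up to a vanishing remainder.

Theorem 8 shows that the exponent $1/2$ is optimal if learning with errors is subexponentially hard. In particular, an oracle inequality of the form used in [22], relative to the best convex combination, cannot then be achieved in polynomial time. Under the same assumption, the factor $\sqrt K$ cannot be reduced to a power of $\log K$.

Corollary 9 extends the upper bound to comparisons of two GCs in the same context, which are the comparisons of interest in [22].

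### 1.4 Methodology

The meta-algorithm maintains a vector of fitted probabilities. It corrects this vector by least squares until the residuals are nearly orthogonal to two kinds of linear spaces. Orthogonality to the first kind certifies that the fitted probabilities are accurate. Orthogonality to the second kind certifies that the ellipsoid method can turn them into a convex combination.

The term $\sqrt{Kr^*}$ comes from a decomposition of the pairs that the oracle misorders. For every $\delta>0$, these pairs either lie in a band of mass about $\delta$, or involve a set of outliers of mass about $r^*/\delta$. We show that a point of the band has a cost independent of $K$, whereas an outlier costs about $K$. It remains to balance $\delta$ and $Kr^*/\delta$.

Several ingredients are borrowed. Kalai [18] exploits the correlation between an index and a monotone function of it, and corrections on the level sets of a predictor are used in multicalibration [15]. Our weighting lemma is a regularized version of one in [7], and it plays the role of the Forster transform in [10]. The recovery of a linear rule from averaged violated constraints follows [6, 4]. Weighted matchings witness the distance to monotonicity in property testing [2], and the control of adaptivity by counting is as in [11]. The lower bound is a reduction from [9].

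### 1.5 Organization of the article

Section 2 describes the data and the assumptions. Section 3 defines the measures of performance. Section 4 presents the two certificates. Section 5 builds the meta-algorithm and states the upper and lower bounds. Section 6 applies the upper bound to contextual ranking, and Section 7 discusses what remains open. The proofs are in the appendix.

## 2 Data and their distribution

### 2.1 Modelling

An observation is a pair $O=(Y,Z)$ with distribution $P$, where $Z\in\{0,1\}$. In the motivating study, $Y=(W,G)$ consists of a context and a GC, and $Z$ indicates a severe or fatal injury. We set $Q_0(Y)=P(Z=1\mid Y)$.

The library consists of $K$ score functions $s_1,\dots,s_K$. They may have been fitted on a separate training sample, on which we condition throughout. Write
$$X=(s_1(Y),\dots,s_K(Y)),\qquad s_a(Y)=a\cdot X,$$
where $a$ belongs to the simplex $\Sigma^K=\{a\in\mathbb R_+^K:\sum_k a_k=1\}$. A meta-algorithm receives a validation sample $(X_i,Z_i)_{1\le i\le n}$, with $n\ge3$, and returns a score that is a function of $X$.

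### 2.2 Assumptions

We use the following assumptions.

**A1.** The validation observations $O_1,\dots,O_n$ are independent with distribution $P$.

**A2.** The base scores take their values in $[0,1]\cap2^{-b}\mathbb Z$.

**A3.** Learning with errors is subexponentially hard, in the sense of [9, Assumption 2.4].

For accident data, A1 holds if accidents are independent and identically distributed and one occupant is kept from each validation accident, as in the cross-validated risk of [22]. Assumption A2 gives a meaning to running times. "Polynomial time" means time polynomial in $(n,K,b)$, both to compute the score and to evaluate it.

Assumption A3 is used only in Theorem 8. It concerns the problem in dimension $d$, with a polynomial modulus and Gaussian noise of scale a large constant times $\sqrt d$. It states that, for every $\beta<1$, no algorithm using $2^{O(d^\beta)}$ samples and steps distinguishes these samples from uniform ones with advantage $2^{-O(d^\beta)}$.

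The symbols $C,C_0,C_1,\dots$ denote universal constants, and $C$ may change from line to line.

## 3 Statistical challenge: competing with the best convex combination

Let $(Y,Z)$ and $(Y',Z')$ be independent draws from $P$. The ranking risk of a score $s$ is
$$R(s)=P^{\otimes2}\{(Z-Z')(s(Y)-s(Y'))<0\}+\tfrac12P^{\otimes2}\{Z\ne Z',\ s(Y)=s(Y')\}.$$
It equals $2P(Z=0)P(Z=1)(1-\mathrm{AUC}_s)$ and is minimized by $Q_0$ [5].

For any distribution $\Pi$ of a pair $(Y,Y')$, define
$$\mathrm{Reg}_\Pi(s)=E_\Pi\Big[|Q-Q'|\Big(\mathbf 1\{(Q-Q')(s-s')<0\}+\tfrac12\mathbf 1\{s=s'\}\Big)\Big],\tag{1}$$
where $Q,Q',s,s'$ stand for $Q_0(Y),Q_0(Y'),s(Y),s(Y')$. When $Y$ and $Y'$ are independent draws from $P$, conditioning on them shows that (1) equals $R(s)-R(Q_0)$. We then write $\mathrm{Reg}(s)$. The benchmark is
$$r^*=\inf_{a\in\Sigma^K}\mathrm{Reg}(s_a).$$

We will control a stronger quantity than the regret, namely
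$$\Delta(s)=\inf_g E_P|Q_0(Y)-g(s(Y))|.$$
Here and below, $g$ ranges over the nondecreasing functions from $\mathbb R$ to $[0,1]$.

**Lemma 1.** *If both marginals of $\Pi$ have densities at most $B$ with respect to the law of $Y$ under $P$, then $\mathrm{Reg}_\Pi(s)\le2B\Delta(s)$. In particular, $\mathrm{Reg}(s)\le2\Delta(s)$.*

Finally, set $\vartheta(r)=\sqrt{r\log(e/r)}$, with $\vartheta(0)=0$. This function is continuous, nondecreasing and concave on $[0,1]$.

## 4 Shifting from unobserved inversions to residuals

The statements of this section are deterministic. We fix the vectors $x_i=X_i$ and the unobserved probabilities $q_i=Q_0(Y_i)$.

The inner product $\langle\cdot,\cdot\rangle_n$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ on $\mathbb R^n$ refer to the uniform probability on $\{1,\dots,n\}$. For a subspace $\mathcal H$, let $\|f\|_{\mathcal H}$ be the $\|\cdot\|_2$-norm of the orthogonal projection of $f$ on $\mathcal H$. For $a\in\mathbb R^K$ and $p\in[0,1]^n$, put
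$$I_n(a)=\frac1{n^2}\sum_{i,j}(q_i-q_j)_+\mathbf 1\{a\cdot x_i\le a\cdot x_j\},\qquad \Delta_n(p,a)=\min_g\frac1n\sum_i|p_i-g(a\cdot x_i)|.$$

### 4.1 Regular vectors and weighting

Set
$$\Lambda=2K\,K!\,2^{bK},\qquad\theta=\frac1{2^{b+1}\Lambda},\qquad\lambda=\frac{\theta^2}{512(K+1)n^2}.$$
These numbers have polynomial bit length. Call $a\in\mathbb R^K$ *regular* if its coordinates are positive, their sum is at most one, and $|a\cdot(x_i-x_j)|\ge\theta$ whenever $x_i\ne x_j$.

**Lemma 2.** *For every $a^\circ\in\Sigma^K$, there is a cube of side $2\theta/K$ all of whose points $a^*$ are regular and satisfy $I_n(a^*)\le I_n(a^\circ)$.*

The next lemma, adapted from [7], limits the influence of a single point in every direction.

**Lemma 3.** *Let $(\xi_e)$ be a finite family of rational vectors in $[-1,1]^d$, and let $(\mu_e)$ be positive rational masses with sum one. One can compute, in time polynomial in the length of these data and of $\lambda$, weights $\omega_e\in\{1,\frac12,\frac14,\dots\}$ such that $\mu\{e:\omega_e=1\}\ge1/2$ and, for all $h\in\mathbb R^d$,*
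$$\max_e(\omega_e\,h\cdot\xi_e)^2\le8d\Big(\sum_e\mu_e(\omega_e\,h\cdot\xi_e)^2+\lambda|h|^2\Big).\tag{2}$$

### 4.2 Certifying fitted probabilities

Let $L=\lceil\log_2n\rceil$ and let $m\le n$ be a positive integer. Given a rational $p\in[0,1]^n$, divide $[0,1]$ into $m$ intervals of equal length. Group the indices into *cells* according to the interval that contains $p_i$.

We split each cell into $L$ weighted layers. Start from $\mu_1(i)=1$. For $l=1,\dots,L$, apply Lemma 3 within the cell to the vectors $(x_i,1)$ such that $\mu_l(i)>0$, with masses proportional to $\mu_l(i)$. Denote the weights by $\omega_l(i)$ and set
$$\nu_l(i)=\mu_l(i)\omega_l(i),\qquad\mu_{l+1}(i)=\mu_l(i)-\nu_l(i),$$
with $\nu_l(i)=0$ if $\mu_l(i)=0$. Each layer removes at least half of the remaining mass. Hence
$$0\le\mu_l\le1,\qquad\|\mu_l\|_1\le2^{1-l},\qquad\nu_1+\dots+\nu_l=1-\mu_{l+1}.\tag{3}$$

Let $\mathcal H(p)$ be the span of the vectors $(\mathbf 1\{i\in\mathcal C\}\nu_l(i)f(x_i))_{i\le n}$, where $\mathcal C$ is a cell, $l\le L$ and $f$ is affine. Its dimension is at most $mL(K+1)$.

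**Proposition 4.** *Let $\rho\in[0,1]$, and suppose that some regular $a^*$ satisfies $I_n(a^*)\le\rho$. Then, for every $p$,*
$$\|q-p\|_1\le C\Big(\sqrt K\,\vartheta(\rho)+\frac1m+K\|q-p\|_{\mathcal H(p)}\Big).$$

### 4.3 Certifying a separating hyperplane

If $p$ is far from every monotone function of $a\cdot x$, then a well-spread family of pairs shows it.

**Lemma 5.** *Suppose that $\Delta_n(p,a)>0$. By linear programming, one can compute weights $w_{ij}\ge0$, supported on the pairs with $p_i>p_j$ and $a\cdot x_i\le a\cdot x_j$, such that*
$$w_{ij}\le\frac2{\Delta_n(p,a)},\qquad\frac1n\sum_j(w_{ij}+w_{ji})\le1\ \text{ for all }i,$$
$$J:=\frac1{n^2}\sum_{i,j}w_{ij}(p_i-p_j)\ge\frac{\Delta_n(p,a)}4.$$

On the support of $w$, apply Lemma 3 to the vectors $\xi_{ij}=x_i-x_j$ with masses $\mu_{ij}=w_{ij}(p_i-p_j)/(n^2J)$. With the resulting weights, define
$$v(p,a)=\sum_{i,j}\mu_{ij}\omega_{ij}\xi_{ij}.$$
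By construction, $v(p,a)\cdot a\le0$.

Let $\mathcal H(p,a)$ be the space of the vectors $\varphi$ of the form
$$\varphi_i=\frac1n\sum_j(w_{ij}\psi_{ij}-w_{ji}\psi_{ji}),\qquad\psi_{ij}=f(\omega_{ij}\xi_{ij})+c\,\mathbf 1\{\xi_{ij}=0\},\tag{4}$$
where $c\in\mathbb R$ and $f$ is a polynomial of degree at most two with $f(0)=0$. Its dimension is at most $3K^2$. If $\Delta_n(p,a)=0$, set $v(p,a)=0$ and $\mathcal H(p,a)=\{0\}$.

All choices are made by fixed deterministic rules that use $a$ only through the signs of the numbers $a\cdot(x_i-x_j)$.

**Proposition 6.** *Let $a^*$ be regular with $I_n(a^*)\le\rho$. If $v(p,a)\cdot a^*\le0$, then*
$$\Delta_n(p,a)\le16\sqrt{K\rho}+128K\|q-p\|_{\mathcal H(p,a)}.$$

Thus, when the residuals are small, either $a$ already fits $p$ well, or $v(p,a)$ separates $a$ from every good regular vector.

## 5 Building a meta-algorithm that runs in polynomial time

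### 5.1 General presentation and oracle inequality

We use the central-cut ellipsoid method in the following form [13, Theorem 3.2.1]. Given $V\in(0,1)$, it successively queries rational points $a\in\mathbb R^K$ and receives a nonzero rational vector $v$ for each. After a number of queries polynomial in $K$ and $\log(1/V)$, the points $a'$ of the unit ball that satisfy all the inequalities $v\cdot(a'-a)\ge0$ form a set of volume at most $V$. The running time is polynomial in $K$, $\log(1/V)$ and the length of the answers.

Set
$$\varepsilon_n=(K^6L^2/n)^{1/4},\qquad m=\lceil1/\varepsilon_n\rceil,\qquad T=2K^2m.$$
Let $z=(Z_1,\dots,Z_n)$ and $p^1=0$. For $k=1,\dots,T$, the meta-algorithm performs three steps.

1. **Search.** Run the ellipsoid method with $V=(\theta/K)^K$. If a query $a$ has a nonpositive coordinate, answer with the corresponding basis vector. Otherwise, call $a$ *admissible* and answer with $v(p^k,a)$, ending the run if this vector is zero. Let $a^k$ minimize $\Delta_n(p^k,a)$ over the admissible queries.

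2. **Audit.** Consider $\mathcal H(p^k)$ and the spaces $\mathcal H(p^k,a)$ of the admissible queries. Let $\mathcal H_k$ be one that maximizes $\|z-p^k\|_{\mathcal H}$, and let $e_k$ be the maximum.

3. **Update.** Add to $p^k$ the projection of $z-p^k$ on $\mathcal H_k$. Clip each coordinate to $[0,1]$ and round it down to a multiple of $1/n$. This gives $p^{k+1}$.

There is always an admissible query, because answers of the first kind exclude no point of a cube given by Lemma 2. Let $\widehat k$ minimize $e_k$. The output $\widehat a\in\Sigma^K$ is $a^{\widehat k}$ divided by the sum of its coordinates.

**Theorem 7.** *Under A1 and A2, this meta-algorithm is deterministic and runs in polynomial time. For every $P$ and every library,*
$$E\,\mathrm{Reg}(s_{\widehat a})\le2\,E\,\Delta(s_{\widehat a})\le C\left\{\sqrt{Kr^*\log(e/r^*)}+\Big(\frac{K^6\log^2n}n\Big)^{1/4}\right\}.\tag{5}$$

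The meta-algorithm does not need to know $r^*$. Adding the scores $1-s_k$ to the library extends the result to combinations with weights of either sign.

Since the meta-algorithm sees only $X$, the theorem also applies with $X$ in the role of $Y$. Hence $E\,R(s_{\widehat a})-\inf_aR(s_a)$ obeys the bound (5) with $r^*$ replaced by $\inf_aR(s_a)-R(E[Z\mid X])$, which is at most $r^*$. Information that the whole library misses does not enter this version of the bound.

### 5.2 Optimality of the square root

**Theorem 8.** *Assume A3. Fix $c\ge1$, $\gamma>1/2$ and $\zeta\in(0,1)$. There is a constant $B$ with the following property. No polynomial-time meta-algorithm, even randomized and not restricted to convex combinations, returns a score $\widehat s$ such that*
$$E\,\mathrm{Reg}(\widehat s)\le cK^c\big\{(r^*)^\gamma+n^{-1/c}\big\}\tag{6}$$
*for all $K,n,b$ and all instances of A1 and A2 in which $Q_0(Y)$ has a Lebesgue density bounded by $B$. The same is true of the inequality*
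$$E\,\mathrm{Reg}(\widehat s)\le c\,2^{(\log K)^{1-\zeta}}\sqrt{r^*}+cK^cn^{-1/c}.\tag{7}$$

A density bounded by $B$ gives $E_P|Q_0(y)-Q_0(Y)|^{-\alpha}\le2B/(1-\alpha)$ for all $y$ and $0\le\alpha<1$. The hard instances therefore satisfy the margin condition (16) of [22] with every exponent below one.

The obstruction is computational. Exact maximization of the empirical AUC over $\Sigma^K$ has expected regret at most $r^*+C\sqrt{K/n}$ [5].

## 6 Application: ranking within a context

The AUC compares observations whose contexts are independent. A safety rating compares two GCs in one context. Let $\Pi_{\mathrm{ctx}}$ be the law of $((W,G),(W,G'))$, where $W$ is drawn from its marginal law and $G,G'$ are drawn independently from their conditional law given $W$. Both marginals of $\Pi_{\mathrm{ctx}}$ equal the law of $Y$. Lemma 1 and Theorem 7 yield the following.

**Corollary 9.** *Assume A1 and A2. Let $\mathcal P_B$ be the set of laws $\Pi$ whose marginals have densities at most $B$ with respect to the law of $Y$. Then*
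$$E\sup_{\Pi\in\mathcal P_B}\mathrm{Reg}_\Pi(s_{\widehat a})\le CB\big\{\sqrt K\,\vartheta(r^*)+\varepsilon_n\big\}.$$
*In particular, this bound holds for $\Pi_{\mathrm{ctx}}$ with $B=1$.*

For the contextual regret, the square root is necessary regardless of computation. Let $W$ equal $0$, $1/2$ and $1$ with probabilities $(1-\delta)/2$, $\delta$ and $(1-\delta)/2$. Let $G\in\{0,1\}$ be an independent fair coin. Set $Q_0=G$ if $W=1/2$ and $Q_0=W$ otherwise, and let every base score equal $W$. By (1), $r^*=\delta^2/4$, whereas every function of the base scores has contextual regret $\delta/4=\sqrt{r^*}/2$.

## 7 Discussion

Under A3, Theorems 7 and 8 identify $1/2$ as the critical exponent of the oracle's regret in polynomial time. The AUC is easier in this respect than the classification error, for which no positive exponent is possible [9]. A good ranking constrains all the level sets of $Q_0$ at once, and Proposition 4 uses this.

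The results do not provide a practical replacement for the procedure of [22]. We have not implemented the meta-algorithm, and the bound (5) is uninformative at the sample size and library size of that study.

Two gaps remain. The remainder in (5) is of order $n^{-1/4}$, against $n^{-1/2}$ for exact maximization, and we do not claim that it is optimal. The factor $\sqrt K$ is also larger than the factor excluded by (7). By inequality (18) below, a polynomial improvement of $\sqrt K$ would allow one to learn halfspaces with Massart noise at an average noise rate polynomially larger than the inverse dimension, where the argument of [19] stops.

## A Appendix

### A.1 Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* Suppose that $Q>Q'$ and $s\le s'$. Then $g(s)\le g(s')$, so
$$|Q-Q'|\le|Q-g(s)|+|Q'-g(s')|.$$
By symmetry, this holds for every pair that contributes to (1). Integrate with respect to $\Pi$ and take the infimum over $g$. □

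*Proof of Lemma 2.* A small generic perturbation $a'$ of $a^\circ$ has positive coordinates, preserves the strict inequalities between the numbers $a^\circ\cdot x_i$, and separates distinct $x_i$. Hence $I_n(a')\le I_n(a^\circ)$. Consider the system
$$a_k\ge1\ \text{ for all }k,\qquad2^b(x_i-x_j)\cdot a\ge1\ \text{ whenever }a'\cdot x_i>a'\cdot x_j.$$
A multiple of $a'$ solves it. The solution set contains no line, so it has a vertex. The coefficients are integers of absolute value at most $2^b$. By Cramer's rule, the coordinates of the vertex are at most $K!\,2^{bK}$.

Divide this vertex by $\Lambda$. The resulting vector has coordinates at least $1/\Lambda$, with sum at most $1/2$. It orders the $x_i$ as $a'$ does, with gaps at least $2\theta$. Moving each coordinate by at most $\theta/K$ changes each gap by at most $\theta$, and leaves the vector regular. □

*Proof of Lemma 3.* Start from $\omega_e=1$. For the current weights, put
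$$S=\lambda\,\mathrm{Id}+\sum_e\mu_e\omega_e^2\xi_e\xi_e^\top,\qquad\ell_e=\omega_e^2\,\xi_e^\top S^{-1}\xi_e.$$
While some $\ell_e$ exceeds $8d$, halve the first such $\omega_e$. Since $\ell_e\le\omega_e^2d/\lambda$, a weight is halved only when $\omega_e^2>8\lambda$. The procedure thus ends in polynomial time.

The matrix $S$ only decreases. Therefore every index whose weight has been halved satisfies $\ell_e>2d$ at the end. Moreover,
$$\sum_e\mu_e\ell_e=\mathrm{tr}\big(S^{-1}(S-\lambda\,\mathrm{Id})\big)\le d,$$
so these indices have mass at most $1/2$. Finally, the Cauchy–Schwarz inequality gives $(\omega_eh\cdot\xi_e)^2\le\ell_e\,h^\top Sh$, which implies (2). □

### A.2 Two auxiliary lemmas

**Lemma 10.** *Let $u\in\mathbb R^n$, let $S^+,S^-$ be disjoint sets of indices, and let $\delta>0$. Call $(i,j)\in S^+\times S^-$ an inversion if $u_i\le u_j$, and let $rn^2$ be the number of inversions.*

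*(a) There are sets $A$ and $F$, with $|A|\le2\delta n$ and $|F|\le2rn/\delta$, such that every inversion has both ends in $A$ or at least one end in $F$.*

*(b) There is $c\in\mathbb R\cup\{+\infty\}$ such that*
$$|\{i\in S^+:u_i<c\}|+|\{j\in S^-:u_j\ge c\}|\le\delta n+rn/\delta.$$

*Proof.* Let $F$ be the set of indices that belong to more than $\delta n$ inversions. Each of $F\cap S^+$ and $F\cap S^-$ has at most $rn/\delta$ elements.

Let $c=\min\{u_i:i\in S^+\setminus F\}$, with $\min\emptyset=+\infty$. Every $i\in S^+$ with $u_i<c$ belongs to $F$. Every $j\in S^-$ with $u_j\ge c$ forms an inversion with a fixed minimizer, which is not in $F$. There are thus at most $\delta n$ such $j$. This proves (b).

Let $A$ consist of the ends of the inversions that avoid $F$. Every $j\in A\cap S^-$ has $u_j\ge c$, so $|A\cap S^-|\le\delta n$. Symmetrically, $|A\cap S^+|\le\delta n$. □

**Lemma 11.** *If $(q,u)$ and $(q',u')$ are independent copies of a bounded pair of real random variables, then*
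$$E\big[|q-q'|\,|u-u'|\big]\ge\tfrac12\,E|q-q'|\;E|u-u'|.$$

*Proof.* Since $|q-q'|=\int|\mathbf 1\{q>t\}-\mathbf 1\{q'>t\}|\,dt$, we may assume that $q$ takes the values $0$ and $1$, each with positive probability. Let $\kappa=E[\,|u-u'|\mid q=1,q'=0]$. The left-hand side equals $\kappa\,E|q-q'|$.

Apply the triangle inequality through an independent draw from the other class. It shows that the mean distance between two draws from the same class is at most $2\kappa$. Hence $E|u-u'|\le2\kappa$. □

### A.3 Proof of Proposition 4

By continuity, we may assume that $\rho>0$. Put $d=K+1$ and $u_i=a^*\cdot x_i\in[0,1]$, and fix $\delta>0$.

For $t\in[0,1]$, apply Lemma 10(a) to $S^+=\{i:q_i>t\}$ and its complement. This gives sets $A_t,F_t$, which can be taken piecewise constant in $t$. The corresponding proportions $r_t$ of inversions integrate to $I_n(a^*)$. Therefore
$$|A_t|\le2\delta n,\qquad\int_0^1|F_t|\,dt\le2\rho n/\delta.\tag{8}$$

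**Step 1: one layer of one cell.** Fix a cell $\mathcal C$ and a layer $l$ with $\mu_l\ne0$ on $\mathcal C$. Let $\bar\mu$ and $\pi$ be the probabilities on $\mathcal C$ proportional to $\mu_l$ and $\nu_l$. Write $\omega=\omega_l$. By Lemma 3,
$$\bar\mu_i\omega_i\le\pi_i\le2\bar\mu_i\omega_i.\tag{9}$$
In this step, $E$ refers to two independent indices drawn from $\pi$, and primes refer to the second index. Put
$$\bar u=Eu,\qquad\Gamma=E|u-u'|,\qquad M=\max_{i:\bar\mu_i>0}\omega_i|u_i-\bar u|.$$
Note that $E|u-\bar u|\le\Gamma\le2E|u-\bar u|$.

We claim that some affine function $f_0$, with $\omega_i|f_0(x_i)|\le64d$ on the support of $\bar\mu$, satisfies
$$E|q-q'|\le E[(q-p)f_0(x)]+\frac2m+\int_0^1\big(16\pi(A_t)+544d\,\bar\mu(F_t)\big)dt.\tag{10}$$

Suppose first that $M<\theta/(4n)$. By (9), $\Gamma\le4M<\theta/n$. Distinct values of $u$ differ by at least $\theta$, so $u\ne u'$ has probability at most $1/n$. Consequently,
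$$E|q-q'|\le\frac1n+2E\big[(q-q')_+\mathbf 1\{u\le u'\}\big]\le\frac1n+2\int_0^1\big(\pi(A_t)+2\pi(F_t)\big)dt.$$
Since $\pi\le2\bar\mu$ and $m\le n$, (10) holds with $f_0=0$.

Suppose now that $M\ge\theta/(4n)$. Apply (2) to $h=(a^*,-\bar u)$. We have $|h|^2\le2$, so $8d\lambda|h|^2\le M^2/2$. By (9),
$$M^2\le16d\sum_i\bar\mu_i\omega_i^2(u_i-\bar u)^2\le16dM\,E|u-\bar u|.$$
Hence $0<M\le16d\,\Gamma$.

We bound the contribution of the inversions, using $|u-u'|\le|u-\bar u|+|u'-\bar u|$. For the band,
$$E\big[|u-u'|\,\mathbf 1\{\text{both indices are in }A_t\}\big]\le2\pi(A_t)\Gamma.$$
For the outliers, (9) gives
$$E\big[|u-u'|\,\mathbf 1\{\text{the first index is in }F_t\}\big]\le2\bar\mu(F_t)(M+\Gamma)\le34d\,\bar\mu(F_t)\Gamma.$$
Only the second bound involves the dimension. Integration over $t$ yields
$$N_{\mathrm{inv}}:=E\big[(q-q')_+|u-u'|\mathbf 1\{u\le u'\}\big]\le\Gamma\int_0^1\big(2\pi(A_t)+68d\,\bar\mu(F_t)\big)dt.$$

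By Lemma 11, and because $|p-p'|\le1/m$ in a cell,
$$\begin{aligned}\tfrac12\Gamma\,E|q-q'|&\le E\big[|q-q'|\,|u-u'|\big]=E[(q-q')(u-u')]+4N_{\mathrm{inv}}\\&\le2E[(q-p)(u-\bar u)]+\Gamma/m+4N_{\mathrm{inv}}.\end{aligned}$$
This proves (10) with $f_0(x)=4(a^*\cdot x-\bar u)/\Gamma$.

Next, $E|q-p|\le|E(q-p)|+E|q-q'|+1/m$. Let $f=f_0+\mathrm{sign}\,E(q-p)$, so that $\omega_i|f(x_i)|\le65d$. Use (10) and multiply by $\sum_{i\in\mathcal C}\nu_l(i)$, which is at most $\sum_{i\in\mathcal C}\mu_l(i)$. We obtain
$$\begin{aligned}\sum_{i\in\mathcal C}\nu_l(i)|q_i-p_i|\le{}&\sum_{i\in\mathcal C}\nu_l(i)\Big((q_i-p_i)f(x_i)+\frac3m\Big)\\&+\int_0^1\Big(16\sum_{i\in A_t\cap\mathcal C}\nu_l(i)+544d\,|F_t\cap\mathcal C|\Big)dt.\end{aligned}\tag{11}$$

**Step 2: summation.** Sum (11) over all cells and over the layers $l\le L'$, where $L'\le L$. The vectors $\nu_lf$ add up to some $\varphi\in\mathcal H(p)$. Layer $l$ contributes at most $65d\,\mu_l(i)$ to $|\varphi_i|$. By (3),
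$$\|\varphi\|_2\le65d\sum_{l\ge1}2^{(1-l)/2}\le Cd.$$
Using (3) and (8), we find
$$\|q-p\|_1\le2^{-L'}+Cd\,\|q-p\|_{\mathcal H(p)}+\frac3m+32\delta+\frac{1088\,dL'\rho}\delta.$$
Take $L'=\min(L,\lceil\log_2(e/\rho)\rceil)$ and $\delta=\sqrt{dL'\rho}$. Then $2^{-L'}\le\rho+1/n$, and the result follows. □

### A.4 Proofs of Lemma 5 and Proposition 6

*Proof of Lemma 5.* The number $\Delta_n(p,a)$ is the value of a linear program. Put $\delta=\Delta_n(p,a)/2$ and $u_i=a\cdot x_i$. Maximize $J$ over the weights that satisfy the support condition and the first two constraints.

By duality, there are $\alpha_i,\beta_{ij}\ge0$ such that
$$\alpha_i+\alpha_j+\beta_{ij}\ge p_i-p_j\quad\text{whenever }p_i>p_j\text{ and }u_i\le u_j,$$
and such that the maximum is $J=\bar\alpha+\bar\beta/\delta$. Here $\bar\alpha=n^{-1}\sum_i\alpha_i$ and $\bar\beta=n^{-2}\sum_{i,j}\beta_{ij}$.

For $t\in[0,1]$, apply Lemma 10(b) to
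$$S_t^+=\{i:p_i-\alpha_i>t\},\qquad S_t^-=\{j:p_j+\alpha_j\le t\}.$$
This gives thresholds $c_t$, piecewise constant in $t$. A pair $(i,j)$ is an inversion for a set of $t$ of length at most $\beta_{ij}$. Hence the proportions $r_t$ of inversions satisfy $\int_0^1r_t\,dt\le\bar\beta$.

The function $g(u)=\int_0^1\mathbf 1\{u\ge c_t\}dt$ is nondecreasing, and
$$|p_i-g(u_i)|\le\int_0^1\big|\mathbf 1\{p_i>t\}-\mathbf 1\{u_i\ge c_t\}\big|\,dt.$$
The values of $t$ with $i\notin S_t^+\cup S_t^-$ contribute at most $2\alpha_i$. The other contributions are counted by Lemma 10(b). Thus
$$2\delta=\Delta_n(p,a)\le2\bar\alpha+\delta+\bar\beta/\delta\le2J+\delta,$$
that is, $J\ge\delta/2$. □

*Proof of Proposition 6.* Write $D=\Delta_n(p,a)$ and $\kappa=\|q-p\|_{\mathcal H(p,a)}$. We may assume that $D>0$.

Let $\psi$ have the form (4). Suppose that $\psi_{ij}\ge0$ when $a^*\cdot\xi_{ij}>0$ and that $\psi_{ij}\le0$ otherwise. Then $\psi_{ij}(q_i-q_j)$ can be negative only if $(i,j)$ or $(j,i)$ contributes $|q_i-q_j|$ to the sum that defines $I_n(a^*)$. Each unordered pair occurs at most once in the support of $w$, and $w_{ij}\le2/D$. Therefore
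$$\frac1{n^2}\sum_{i,j}w_{ij}\psi_{ij}(q_i-q_j)\ge-\frac{2\rho}D\|\psi\|_\infty.$$
Replacing $q$ with $p$ subtracts $\langle q-p,\varphi\rangle_n$ from the left-hand side. The second constraint of Lemma 5 gives $\|\varphi\|_2\le\|\varphi\|_\infty\le\|\psi\|_\infty$. Hence
$$J\sum_{i,j}\mu_{ij}\psi_{ij}\ge-\Big(\frac{2\rho}D+\kappa\Big)\|\psi\|_\infty.\tag{12}$$

If $\mu\{\xi=0\}\ge1/2$, take $\psi=-\mathbf 1\{\xi=0\}$. Since $J\ge D/4$, (12) gives $D/8\le2\rho/D+\kappa$.

Otherwise, some pair has $\omega_{ij}=1$ and $\xi_{ij}\ne0$. Thus $M=\max\omega_{ij}|a^*\cdot\xi_{ij}|$ is at least $\theta$, and $8K\lambda|a^*|^2\le M^2/2$. Put $t_{ij}=\omega_{ij}\,a^*\cdot\xi_{ij}/M\in[-1,1]$. Inequality (2) and the hypothesis give
$$\sum_{i,j}\mu_{ij}t_{ij}^2\ge\frac1{16K},\qquad\sum_{i,j}\mu_{ij}t_{ij}=\frac{v(p,a)\cdot a^*}M\le0.$$
The choice $\psi_{ij}=t_{ij}-t_{ij}^2$ has the required form and signs, and $\|\psi\|_\infty\le2$. So (12) gives $D/(64K)\le4\rho/D+2\kappa$.

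In both cases $D^2\le256K\rho+128K\kappa D$, which implies the result. □

### A.5 Proof of Theorem 7

**Step 1: running time.** There are polynomially many rounds and queries. Each involves linear programs, calls to Lemma 3 and a rational least-squares problem. The coordinates of $p^k$ are multiples of $1/n$, and the answer to a query depends only on $p^k$, the $x_i$ and a sign vector. All bit lengths are therefore bounded by one polynomial in $(n,K,b)$. Norms are compared through their squares, which are rational.

If $\varepsilon_n\ge1$, then (5) is trivial. Assume from now on that $\varepsilon_n<1$, so that $m\le2/\varepsilon_n$.

**Step 2: noise.** We work conditionally on $Y_1,\dots,Y_n$. Every space used has dimension at most $d_0=3K^2mL$.

Recall that $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign vectors. Put $N_0=(2n^2+1)^{d_0}$. For a given $p$, there are at most $1+(2n^2+1)^K\le N_0$ spaces $\mathcal H(p)$ or $\mathcal H(p,a)$. Given $p$ and one such space, the updated vector is determined by the signs of the $n^2$ affine functions $\varphi\mapsto p_i+\varphi_i-j/n$ on that space. It thus has at most $N_0$ possible values.

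By induction, all the spaces met in the $T$ rounds belong to a family of at most $N_0^{2T}$ spaces that does not depend on $z$.

For a fixed space $\mathcal H$, Hoeffding's inequality on a $1/2$-net of its unit sphere gives
$$P\big(\|z-q\|_{\mathcal H}>\sigma\mid Y_1,\dots,Y_n\big)\le5^{d_0}e^{-n\sigma^2/2}.$$
Take $\sigma^2=C_0Td_0L/n$ with $C_0$ large. With conditional probability at least $1-1/n$,
$$\|z-q\|_{\mathcal H}\le\sigma\quad\text{for every space of the family.}\tag{13}$$
Moreover, $\sigma^2\ge1/n$ and $(K\sigma)^2=6C_0m^2\varepsilon_n^4\le24C_0\varepsilon_n^2$.

**Step 3: the two certificates.** Fix $a^\circ\in\Sigma^K$ and assume (13). Put
$$\rho=I_n(a^\circ),\qquad\eta=\sqrt K\,\vartheta(\rho)+\varepsilon_n.$$
Every space audited in round $k$ satisfies $\|q-p^k\|_{\mathcal H}\le e_k+\sigma$. Lemma 2 and Proposition 4 give
$$\|q-p^k\|_1\le C_1(\eta+Ke_k).\tag{14}$$

Consider the cube of Lemma 2. It lies in the unit ball and has volume larger than $V$. Suppose that $v(p^k,a)\cdot a^*>0$ for every admissible query $a$ of round $k$ and every $a^*$ in the cube. Then the run does not end early, and every answer $v$ satisfies $v\cdot a\le0<v\cdot a^*$. No point of the cube is excluded, which is impossible.

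Hence Proposition 6 applies to some admissible query. By the definition of $a^k$,
$$\Delta_n(p^k,a^k)\le C(\eta+Ke_k).\tag{15}$$

**Step 4: some round has small residuals.** We show that
$$Ke_{\widehat k}\le C\eta.\tag{16}$$
This is clear if $e_{\widehat k}\le8\sigma$ or $Ke_{\widehat k}\le\eta$. Suppose therefore that $e_k>8\sigma$ and $Ke_k>\eta$ for all $k$.

Let $\Phi_k=\|q-p^k\|_2^2$. Clipping does not increase the distance to $q$, and rounding increases its square by at most $2/n\le2\sigma^2$. By Pythagoras' theorem,
$$\begin{aligned}\Phi_{k+1}&\le\Phi_k-\|q-p^k\|_{\mathcal H_k}^2+\|z-q\|_{\mathcal H_k}^2+2\sigma^2\\&\le\Phi_k-(e_k-\sigma)^2+3\sigma^2\le\Phi_k-e_k^2/2.\end{aligned}$$
In particular, $\Phi_k>0$ for $k\le T$. By (14), $\Phi_k\le\|q-p^k\|_1\le2C_1Ke_k$. Thus
$$\Phi_{k+1}\le\Phi_k-\frac{\Phi_k^2}{8C_1^2K^2}.$$
So $1/\Phi_k$ increases by at least $1/(8C_1^2K^2)$ in each of the first $T/2$ rounds, and $\Phi_{T/2+1}\le16C_1^2K^2/T$.

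Summing the decrements over the last $T/2$ rounds gives $Te_{\widehat k}^2/4\le\Phi_{T/2+1}$. Therefore
$$Ke_{\widehat k}\le8C_1K^2/T=4C_1/m\le4C_1\eta,$$
which proves (16).

**Step 5: conclusion.** Rescaling $a$ by a positive number does not change $\Delta_n(\cdot,a)$. On the event (13), inequalities (14), (15) and (16) give
$$\Delta_n(q,\widehat a)\le\|q-p^{\widehat k}\|_1+\Delta_n(p^{\widehat k},\widehat a)\le C\eta.$$
Off this event, $\Delta_n(q,\widehat a)\le1$. By (1), $E\,I_n(a^\circ)\le\mathrm{Reg}(s_{a^\circ})$. Apply Jensen's inequality and take the infimum over $a^\circ$:
$$E\,\Delta_n(q,\widehat a)\le C\big(\sqrt K\,\vartheta(r^*)+\varepsilon_n\big).$$

It remains to pass from the sample to $P$. For all $a$ and $g$,
$$|Q_0(Y)-g(a\cdot X)|=\int_0^1\big|\mathbf 1\{Q_0(Y)>t\}-\mathbf 1\{g(a\cdot X)>t\}\big|\,dt.$$
For fixed $t$, the integrand is the indicator of the symmetric difference between a fixed event and a halfspace in $X$, possibly empty or full. These events form a class of VC dimension at most $K+1$. The expected uniform deviation of their empirical probabilities is at most $C\sqrt{K/n}$ [8, Chapters 3 and 4]. Integrating over $t$ gives
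$$E\,\Delta(s_{\widehat a})\le E\,\Delta_n(q,\widehat a)+C\sqrt{K/n}.$$
Since $\sqrt{K/n}\le\varepsilon_n$, Lemma 1 completes the proof. □

### A.6 Proof of Theorem 8

A distribution of $(\xi,\ell)\in\mathbb R^N\times\{0,1\}$ is *$\eta$-Massart* if some indicator $h^*$ of a halfspace satisfies $P(\ell\ne h^*(\xi)\mid\xi)\le\eta$. Write $\mathrm{OPT}=P(\ell\ne h^*(\xi))$. We use the following result, with the convention that examples are written in binary with polynomially many bits.

> **[9, Theorem 1.2].** Assume A3 and let $\zeta'\in(0,1)$. There are constants $\eta\in(0,1/2)$ and $c_0>0$ such that no algorithm running in time polynomial in $N$ finds, with high probability, an efficiently evaluable classifier of error at most $c_0$ for every $\eta$-Massart distribution with $\mathrm{OPT}\le2^{-(\log N)^{1-\zeta'}}$.

Take $\zeta'=\zeta/2$ and consider such a distribution. We give it a small mass $\delta$ and place an easily ranked population between its two classes. The oracle then errs essentially only on pairs of Massart examples, which have mass $\delta^2$. A classification error affects pairs of mass of order $\delta$.

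**Step 1: the instance.** Fix a power of two $\tau$ with $4\tau\le1/2-\eta$. Let $\delta\le\tau$ be a power of two. Let $U$ be uniform on $[0,1]$ and independent of everything else. An observation is of one of two types.

- With probability $1-\delta$, it is *ordinary*. Then $Y$ records the type and $U$, and $Q_0=1/2+\tau(2U-1)$. Set $\widetilde\xi=0\in\mathbb R^{N+1}$, and let $\widetilde U$ be $U$ rounded down to a multiple of $\delta^2$.

- With probability $\delta$, it is *rare*. Draw $(\xi,\ell)$, and let $Y$ record the type, $\xi$ and $U$. Let $Z=\ell$ with probability $1-\delta$, and let $Z$ be Bernoulli with parameter $U$ otherwise. Thus $Q_0=(1-\delta)P(\ell=1\mid\xi)+\delta U$. Let $\widetilde\xi$ be $(\xi,1)$ divided by the least power of two that brings it into $[-1,1]^{N+1}$, and set $\widetilde U=0$.

The library consists of the $K=2N+3$ scores $(1+\widetilde\xi_k)/2$, $(1-\widetilde\xi_k)/2$ and $\widetilde U$. If $1/\delta$ is polynomial in $N$, then so is $b$, and samples of $(X,Z)$ can be simulated exactly from Massart examples in polynomial time.

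The density of $Q_0(Y)$ is at most $B=1+1/(2\tau)$. Ordinary observations have $|Q_0-1/2|\le\tau$. Rare ones have $Q_0\ge1/2+3\tau$ if $h^*(\xi)=1$, and $Q_0\le1/2-3\tau$ otherwise.

**Step 2: the oracle.** The support of $\xi$ is finite. There are thus $\beta\in\mathbb R^{N+1}$, with $\sum_k|\beta_k|=1$, and $t\in(0,1]$ such that $\beta\cdot\widetilde\xi\ge t$ when $h^*(\xi)=1$ and $\beta\cdot\widetilde\xi\le-t$ when $h^*(\xi)=0$. The score
$$s=\Big(1-\frac t4\Big)\frac{1+\beta\cdot\widetilde\xi}2+\frac t4\,\widetilde U$$
is a convex combination of the library. It orders correctly every pair made of a rare and an ordinary observation.

Two ordinary observations contribute to its regret only if they share $\widetilde U$. Their total contribution is at most $\delta^4$. On rare observations, $h^*$ is a nondecreasing function of $s$, and the conditional mean of $|Q_0-h^*|$ is at most $\mathrm{OPT}+\delta$. By Lemma 1, rare pairs contribute at most $2\delta^2(\mathrm{OPT}+\delta)$. Hence
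$$r^*\le3\delta^2(\mathrm{OPT}+\delta).\tag{17}$$

**Step 3: from a score to a classifier.** Let $X(\xi)$ be the vector of base scores of a rare observation. Given $\widehat s$, draw the vector $X'$ of one ordinary observation and set
$$\widehat h(\xi)=\mathbf 1\{\widehat s(X(\xi))>\widehat s(X')\}.$$
If $\widehat h(\xi)\ne h^*(\xi)$, then the pair is misordered or tied, and its two values of $Q_0$ differ by at least $2\tau$. Mixed pairs have probability $2\delta(1-\delta)\ge\delta$. By (1),
$$P\big(\widehat h(\xi)\ne h^*(\xi)\big)\le\frac{E\,\mathrm{Reg}(\widehat s)}{\tau\delta},\tag{18}$$
where the probability includes the randomness of $\widehat s$ and $X'$.

**Step 4: the contradiction.** Suppose that (6) holds. Take $\delta$ of order $K^{-(c+1)/(2\gamma-1)}$. By (17), $K^c(r^*)^\gamma/\delta\to0$ as $N\to\infty$.

Suppose instead that (7) holds. Take $\delta$ of order $1/K$. By (17),
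$$\frac{2^{(\log K)^{1-\zeta}}\sqrt{r^*}}\delta\le2^{(\log K)^{1-\zeta}}\sqrt{3\big(2^{-(\log N)^{1-\zeta/2}}+\delta\big)}\longrightarrow0.$$

In either case, choose $n$ polynomial in $N$ such that $K^cn^{-1/c}/\delta\to0$. The right-hand side of (18) then tends to zero, uniformly over the Massart distributions considered. By Markov's inequality, $\widehat h$ has error at most $\mathrm{OPT}+o(1)\le c_0$ with probability tending to one. It is computed and evaluated in polynomial time, which contradicts the result of [9]. □
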